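\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\T}{\mathsf T}
\newcommand{\N}{\mathsf N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}

\title{\bf\Large Cluster-and-Conquer Without Separation:\\ A Sharp Recovery Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pathak et al.\ analyzed clustered time-series forecasting in a mixed linear regression model. They recover the clusters and their coefficients when the clusters have bounded size, the design is isotropic, and the cluster centers are far apart. We prove a recovery guarantee that needs none of these three conditions, by identifying the clusters from the interactions between series. Take $n$ series in clusters of size $m$, with $d$ lags and signal-to-noise ratio $s$ per interaction coefficient. For nearly orthogonal designs, least squares recovers every cluster once $(m-1)d\log\big(1+\frac{s^2}{4(1+s)}\big)\ge(1+\epsilon)\log n$. This holds for every $m$ and $d$, even if all centers coincide, and the constant $1$ is optimal. A finite-sample version covers general fixed designs. For clusters of bounded size, a linear program attains the threshold in polynomial time.
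\end{abstract}

\section{Introduction}

A practical way to forecast many related time series is to split them into groups and fit one vector autoregression (VAR) per group. The cluster-and-conquer method of Pathak et al.~\cite{pathak} finds the groups by fitting a scalar autoregression (AR) to each series and clustering the coefficients. Their main result \cite[Theorem 2]{pathak} concerns a mixed linear regression model with $n$ series and $k$ clusters of equal size. It shows that the clusters are recovered exactly and that the VAR coefficients are estimated at the parametric rate. It assumes $k\ge\rho n$ for a constant $\rho$, an isotropic design in each cluster, and a distance between cluster centers of at least a multiple of $k$ noise standard deviations.

Later work on Gaussian mixtures reduces this distance considerably. It cannot remove it. When the centers coincide, the scalar AR estimates of an isotropic design say nothing about the clusters, however long the series are. The series in a cluster still help to predict one another, and this leads to our question: \emph{how much interaction is needed to recover the clusters when their centers are not separated at all?}

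Our \emph{main contributions} are the following.
\begin{itemize}
\item[(i)] We prove exact cluster recovery, and with it the parametric error bound, under one explicit condition on the interactions. The centers and the number of clusters are arbitrary, and the design need not be isotropic. The resulting guarantee, Theorem~\ref{thm:main}, includes that of \cite{pathak} as a special case.
\item[(ii)] We prove a converse with the same leading constant, for every cluster size. When the cluster size and the number of lags are bounded, the two bounds agree up to an additive constant.
\item[(iii)] In the regime $k\ge\rho n$ of \cite{pathak}, we attain the threshold in polynomial time.
\end{itemize}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The orthogonal projection onto a subspace $V$ is $\Pi_V$, and $V\ominus V'$ is the orthogonal complement of $V'$ in $V$. An $m$-set is a subset of $[n]$ of size $m$. Limits are taken as $n\to\infty$, and all parameters not said to be fixed may depend on $n$.

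\section{Related Work}

\paragraph{Clustering by centers.}
The clustering step of \cite{pathak} follows the spectral analysis of L\"offler, Zhang and Zhou~\cite{lzz}. Sharp separation thresholds for Gaussian mixtures with few components are due to Ndaoud~\cite{ndaoud} and Chen and Yang~\cite{chenyang}. For any number of approximately balanced clusters and noise variance $\lambda$, Even, Giraud and Verzelen~\cite{egv} show that the optimal squared separation for exact recovery has order $\lambda(\log n+\sqrt{dk\log(n)/n})$. These results can be applied to the AR estimates. However, $\lambda$ includes the spread of the true AR coefficients within a cluster, so the required separation does not vanish as the series get longer.

\paragraph{Support recovery.}
One can also select the regressors of each series separately. Guarantees for exact support recovery, such as those of Wainwright~\cite{wainwright}, need the weakest coefficient to exceed the noise. For fixed cluster size $m$ and number of lags $d$, this calls for a signal-to-noise ratio of order at least $n^{2/d}$ in the present model, even if the $d$ lags are selected together. We show that the threshold for the partition has order $n^{1/((m-1)d)}$.

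\paragraph{Planted partitions and matchings.}
If the covariates of all $n$ series are mutually orthogonal, which takes at least $nd$ time points, our problem becomes a weighted block model. For a fixed number of clusters, our sufficient condition then reduces to the R\'enyi condition of Jog and Loh~\cite{jogloh}. Hou and Liu~\cite{houliu} study almost exact recovery of sparse weighted structures.

The closest work in method is that of Wang and Hu~\cite{wanghu} on matching several Gaussian databases. They find the exact recovery threshold for weakly correlated tuples of size $n^{o(1)}$. They also show that, with stronger correlations, large rearrangements can be a worse obstruction than exchanges of two items. As they do, we group wrong partitions by the way they break the true clusters and pay once for the broken part; see also \cite{dck}. Our regression scores are not sums over independent pairs, and we treat every signal strength and every cluster size up to $n/2$.

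\paragraph{Tools from coding theory.}
We use Gallager's fractional-moment union bound~\cite{gallager}. For a single competing subspace and an isotropic signal, our Lemma~\ref{lem:subspaces} is the Chernoff bound of Hochwald and Marzetta~\cite{hm}. Our linear program is a lift in the style of Sherali and Adams~\cite{sa}. Its analysis by weighted random trees is inspired by work on linear programming decoding~\cite{kv,ads}.

\section{Clustering by Joint Fit}

We keep the three stages of \cite{pathak} and change the criterion that forms the clusters.
\begin{itemize}
\item \textbf{Local step:} Fit a scalar AR model to each series. Optionally, discard the groups whose AR estimates are too far apart.
\item \textbf{Clustering step:} Score each remaining group by how well a VAR fits it. Choose the partition with the best total score.
\item \textbf{Global step:} Report the VAR coefficients of the chosen groups.
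\end{itemize}
The local step exploits separated centers when there are any. The clustering step does not depend on them.

\section{Theoretical Results}

\textbf{MLR model:} We use the mixed linear regression (MLR) model of \cite{pathak}, written in matrix form. Series $i\in[n]$ has a fixed design $X_i\in\R^{T\times d}$. An unknown partition $\cC^\star$ divides $[n]$ into $k$ clusters, and $C(i)$ is the cluster containing $i$. We observe
\begin{equation}\label{eq:model}
y_i=X_i\theta_i+\sum_{j\in C(i)\setminus\{i\}}X_j\gamma_{ij}+\varepsilon_i\in\R^T,\qquad i\in[n].
\end{equation}
Here $\theta_i\sim\N(\bar\theta_{C(i)},\nu^2I_d)$, $\gamma_{ij}\sim\N(0,\tau^2I_d)$ and $\varepsilon_i\sim\N(0,\sigma^2I_T)$ are independent, and $\sigma>0$. The vector $\Gamma^\star_C\in\R^{m^2d}$ collects the $\theta_i$ and $\gamma_{ij}$ of a cluster $C$ of size $m$. The separation is $\Delta=\min_{C\ne C'}\|\bar\theta_C-\bar\theta_{C'}\|$.

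For $S\subseteq[n]$, let $X_S$ be the matrix with column blocks $X_j$, $j\in S$. Let $\cX_S$ be its column span and $P_S$ the projection onto $\cX_S$.

\subsection{Algorithm for Mixed Linear Regression}

The score of an $m$-set $S$ is $F(S)=\sum_{i\in S}\|P_Sy_i\|^2$. Maximizing the total score of a partition minimizes the residual sum of squares of its VAR fits.

\begin{algorithm}\label{alg}
The input is the data, the cluster size $m$, and a screening level $R\in(0,\infty]$.
\begin{enumerate}
\item Regress $y_i$ on $X_i$ to get $\hat\theta_i$. Call an $m$-set $S$ a \emph{candidate} if $\|\hat\theta_i-\hat\theta_j\|^2\le R$ for all $i,j\in S$.
\item Let $\hat\cC$ maximize $\sum_{S\in\cC}F(S)$ over partitions $\cC$ of $[n]$ into candidates. If there is no such partition, take any partition into $m$-sets.
\item For each $S\in\hat\cC$, regress every $y_i$, $i\in S$, on $X_S$, and collect the coefficients in $\hat\Gamma_S$.
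\end{enumerate}
\end{algorithm}
With $R=\infty$, the algorithm needs no knowledge of $\nu$, $\tau$ or $\sigma$.

\subsection{Overview of Guarantees}

The following assumption is in force throughout.

\begin{assumption}
There are $k\ge2$ clusters, each of size $m=n/k\ge2$. For every cluster $C$, the matrix $X_C$ has full column rank.
\end{assumption}

The design enters through two numbers:
\[
\alpha=\min_{C\in\cC^\star}\lambda_{\min}(X_C^\T X_C/T),\qquad
\mu=\max\{\|P_CP_U\|:\ C\in\cC^\star,\ U\cap C=\emptyset,\ |U|<m\}.
\]
Thus $\mu$ is the largest canonical correlation between a cluster and $m-1$ outside series. The design is \emph{isotropic}, as assumed in \cite{pathak}, if $X_C^\T X_C=TI$ for every cluster. Define
\begin{equation}\label{eq:info}
s=\frac{\alpha T\tau^2}{\sigma^2},\qquad
\phi=\frac{(1-\mu^2)s^2}{4(1+s)},\qquad h=(m-1)d,\qquad
\cI=h\log(1+\phi).
\end{equation}
Some dependence on $\mu$ is unavoidable. If two clusters have the same design and the same center, exchanging corresponding series leaves the law of the data unchanged.

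We call a sequence of designs \emph{nearly orthogonal} if
\[
\eta:=\max_{|U|\le2m}\|X_U^\T X_U/T-I\|\to0 .
\]
This is a restricted isometry condition. Independent standard Gaussian covariates satisfy it with high probability when $T/(m(d+\log k))\to\infty$. It implies $\alpha\to1$ and $\mu\to0$. Hence $\cI=\cI_0+o(\min\{h,\cI_0\})$, where $\cI_0$ is the value of $\cI$ at $\alpha=1$, $\mu=0$.

We treat the three steps of Algorithm~\ref{alg} in order and combine them in Theorem~\ref{thm:main}.

\subsection{Scalar Autoregression}

The first lemma is a routine distance bound, of the kind used for single linkage in \cite{egv}. We need it only to cover the case of separated centers. Put $\lambda=\nu^2+\sigma^2/T$. For $\delta\in(0,1)$, put $u=\log(n^2/\delta)$ and $R_\delta=2\lambda(d+2\sqrt{du}+2u)$.

\begin{lemma}\label{lem:screen}
Let the design be isotropic and let $R=R_\delta$. With probability at least $1-\delta/2$, every true cluster is a candidate, and there are no other candidates if
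\begin{equation}\label{eq:sep}
\Delta^2\ge\lambda(16\sqrt{du}+24u).
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:other}.

\subsection{A Sharp Threshold for Exact Clustering}

Set $\omega=1$ if $\phi\ge6$, and $\omega=\min\{2,\,1+30\mu^2\}$ otherwise.

\begin{theorem}[Clustering without separation]\label{thm:upper}
Let $\delta\in(0,1)$ and suppose that
\begin{equation}\label{eq:cond}
\cI\ge\omega\Big(\log\frac n\delta+\min\big\{14\sqrt{\log n},\ 3m\log m\big\}\Big).
\end{equation}
Then, for all centers and all $\nu\ge0$, with probability at least $1-\delta/2$ the partition $\cC^\star$ is the unique maximizer of the total score among all partitions into $m$-sets.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The condition $\cI\ge(1+\epsilon)\log n$ therefore suffices asymptotically whenever $\mu\to0$. It also suffices for every $\mu$ when $h\le\frac12\log n$, because then $\phi\ge e^2-1>6$. The next result, proved in Appendix~\ref{app:lower}, shows that this level cannot be lowered.

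\begin{theorem}[Converse]\label{thm:lower}
Take any nearly orthogonal sequence of designs and fix $\epsilon>0$. Let all centers be equal, and let $\cC^\star$ be uniform over the partitions into $m$-sets. Every estimator equals $\cC^\star$ with probability tending to zero in each of these cases:
\begin{itemize}
\item[(a)] $h$ is bounded and $\cI_0-\log n\to-\infty$;
\item[(b)] $\cI_0\le(1-\epsilon)\log n$ and $m=n^{o(1)}$;
\item[(c)] $\cI_0\le(1-\epsilon)\log n$ and $\eta=0$, with $m$ arbitrary.
\end{itemize}
\end{theorem}

Solving $\cI_0=\log n$ gives the critical length of the series:
\[
T^\star=\frac{2\sigma^2}{\tau^2}\Big(n^{1/h}-1+\sqrt{n^{2/h}-n^{1/h}}\Big).
\]
For fixed $m$ and $d$ and nearly orthogonal designs, recovery succeeds if $T/T^\star\to\infty$ and fails if $T/T^\star\to0$. For $h\gg\log n$ we have $T^\star\sim2(\sigma^2/\tau^2)\sqrt{\log(n)/h}$. In that regime the partition is recovered although a typical interaction coefficient is far smaller than its standard error.

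\paragraph{Computation.}
Step 2 searches over exponentially many partitions, even when $m$ is fixed. We relax it as follows. A \emph{patch} at an $m$-set $U$ is a family of pairwise disjoint $m$-sets that all meet $U$ and together cover $U$. The variables are a number $x_S$ for every $m$-set $S$ and a probability distribution $\pi_U$ on the patches at every $m$-set $U$. The linear program is
\begin{equation}\label{eq:lp}
\text{maximize }\sum_Sx_SF(S)\quad\text{subject to}\quad
\pi_U(\text{the patch contains }S)=x_S\ \text{ whenever }S\cap U\ne\emptyset .
\end{equation}
It has size $n^{O(m^2)}$. Every partition gives a feasible point in which $x$ is its indicator. Screening can be imposed by setting $x_S=0$ for non-candidates.

\begin{theorem}[Polynomial time]\label{thm:lp}
Fix $m$ and $\epsilon>0$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\cI\ge(1+\epsilon)\log n$, and either the designs are nearly orthogonal or $d=o(\log n)$;
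\item[(b)] $\cI\ge(2+\epsilon)\log n$.
\end{itemize}
Then, with probability tending to one, in every optimal solution of \eqref{eq:lp} the vector $x$ is the indicator of $\cC^\star$.
\end{theorem}
The proof is in Appendix~\ref{app:lp}.

\subsection{Vector Autoregression per Cluster}

Once the partition is correct, step 3 coincides with the oracle that knows the clusters. This gives our main result, proved in Appendix~\ref{app:other}.

\begin{theorem}[Recovery guarantee]\label{thm:main}
Let $\delta,\delta'\in(0,1)$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $R=\infty$ and \eqref{eq:cond} holds;
\item[(b)] the design is isotropic, $R=R_\delta$, and at least one of \eqref{eq:sep} and \eqref{eq:cond} holds.
\end{itemize}
Then, with probability at least $1-\delta-\delta'$, Algorithm~\ref{alg} returns $\hat\cC=\cC^\star$ and
\[
\max_{C\in\cC^\star}\|\hat\Gamma_C-\Gamma_C^\star\|
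\le\sqrt{\frac{\sigma^2m^2d}{\alpha T}}+\sqrt{\frac{2\sigma^2}{\alpha T}\log\frac k{\delta'}} .
\]
\end{theorem}

To compare with \cite[Theorem 2]{pathak}, take $\delta=e^{-0.08n}$. Then $u\le n$, so \eqref{eq:sep} follows from $\Delta^2\ge32\lambda(n+d)$. The hypotheses of that theorem imply $\alpha=1$ and $\Delta^2\ge1024\lambda k(n+d)$. Part (b), which uses $\lambda$ to set $R$, thus gives its conclusion with the same probability and smaller constants. Part (a) gives the parametric bound even when $\Delta=0$.

\section{Conclusions}

In the mixed linear regression model, the interactions alone determine the clusters once $\cI$ exceeds $\log n$, and no separation of the centers is needed. Some questions remain. For strongly correlated designs with $\phi<6$, our condition carries the extra factor $\omega\le2$, and our converse covers only nearly orthogonal designs. The linear program has polynomial size only for fixed $m$, and its degree is high. Finally, our guarantees, like those of \cite{pathak}, concern fixed designs. They do not cover covariates that are lagged values of the responses.

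\appendix

\section{Proof of the clustering guarantee}\label{app:upper}

\paragraph{Notation:}
In Appendices~\ref{app:upper}--\ref{app:lp} we rescale so that $\sigma=1$. Put
\[
\kappa=1-\mu^2,\qquad \beta=\frac s{1+s},\qquad \psi_s(t)=\log(1+ts)-t\log(1+s).
\]
The function $\psi_s$ is concave and vanishes at $0$ and $1$. For $t\in[0,1]$, the value $\psi_s(t)$ is nondecreasing in $s$. The ratio $-\psi_s(t)/(t(1-t))$ is the divided difference of $\psi_s$ at $0,t,1$. It is nondecreasing in $t$ because $\psi_s'''\ge0$. Hence
\begin{equation}\label{eq:psi}
\psi_s(t)\ge4t(1-t)\psi_s(\tfrac12)=2t(1-t)\log\Big(1+\frac{s^2}{4(1+s)}\Big),\qquad 0\le t\le\tfrac12 .
\end{equation}

Let $\pi$ be a partition of a set of size $m$ into $N(\pi)\ge2$ parts. Define
\[
w(\pi)=\frac1{m-1}\sum_{A\in\pi}|A|(m-|A|)\ \ge N(\pi).
\]
Thus $\pi$ separates exactly $(m-1)w(\pi)$ ordered pairs. We use two lemmas, both proved in Section~\ref{app:aux}.

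\begin{lemma}\label{lem:subspaces}
Let $s>0$ and $\mu<1$, and let $W$ be a $D$-dimensional subspace of a Euclidean space. Let $Y$ be a centered Gaussian vector such that $\Pi_WY$ has covariance at least $(1+s)I$ on $W$, and $Y-\Pi_WY$ is an independent standard Gaussian on $W^\perp$. Let $V_1,\dots,V_M$ be subspaces of dimension at most $D$ with $\|\Pi_W\Pi_{V_l}\|\le\mu$. Then, for $0<t\le\frac12$,
\[
\P\Big(\max_l\|\Pi_{V_l}Y\|\ge\|\Pi_WY\|\Big)\le M^{t/(1-t)}(1+\phi)^{-tD/\omega}.
\]
For $t=\frac12$, the bound also holds with $\omega$ replaced by $1$.
\end{lemma}

\begin{lemma}\label{lem:count}
Let $2\le v\le z$ and $mv\le z^2$. Summing over partitions $\pi$ of $[m]$,
\[
\sum_{\pi:\ 2\le N(\pi)\le v}v^{N(\pi)}(\vartheta/z)^{w(\pi)}\le
\begin{cases}m\,(v/z)^2&\text{if }0\le\vartheta\le e^{-4},\\ m^m(v/z)^2&\text{if }0\le\vartheta\le1.\end{cases}
\]
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:upper}:}
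\emph{One series.} Let $S$ be an $m$-set and $i\in S$. Put $C=C(i)$, $A=S\cap C$, and
\[
V_i=\cX_S\ominus\cX_A,\qquad W_i=\cX_C\ominus\cX_A,\qquad Y_i=(I-P_A)y_i .
\]
The change in the score of series $i$ is
\begin{equation}\label{eq:gain}
g_i(S):=\|P_Sy_i\|^2-\|P_Cy_i\|^2=\|\Pi_{V_i}Y_i\|^2-\|\Pi_{W_i}Y_i\|^2 .
\end{equation}
We check the hypotheses of Lemma~\ref{lem:subspaces} in the space $\cX_A^\perp$. First, $\dim V_i\le(m-|A|)d=\dim W_i$. Since $i\in A$, the vector $Y_i$ does not involve $\theta_i$ and is centered. For $a\in W_i$ we have $X_i^\T a=0$ and $a\in\cX_C$, so
\[
\operatorname{Var}(a^\T Y_i)=\|a\|^2+\tau^2\|X_C^\T a\|^2\ge(1+s)\|a\|^2 .
\]
The remainder $Y_i-\Pi_{W_i}Y_i=(I-P_C)\varepsilon_i$ is an independent standard Gaussian. Finally, each $a\in V_i$ equals $(I-P_A)a'$ for some $a'\in\cX_{S\setminus C}$. The definition of $\mu$ gives
\[
\kappa\|\Pi_{W_i}a\|^2\le\kappa\|P_Ca'\|^2\le\mu^2\|(I-P_C)a'\|^2=\mu^2\|a-\Pi_{W_i}a\|^2,
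\]
and therefore $\|\Pi_{W_i}\Pi_{V_i}\|\le\mu$. The series are independent, so these hypotheses pass to direct sums over distinct $i$.

\emph{One pattern.} Let $\cC\ne\cC^\star$ be a partition into $m$-sets. It breaks $r\ge2$ true clusters. On each broken cluster $C$ it induces a partition $\pi_C$ with $2\le N(\pi_C)\le\min\{m,r\}$. We call the collection $(\pi_C)$ the \emph{pattern} of $\cC$, and we put $N=\sum_CN(\pi_C)$ and $w=\sum_Cw(\pi_C)$.

A partition with a given pattern groups $N$ pieces into $r$ unlabeled nonempty sets. So there are at most $r^N/r!\le e^rr^{N-r}$ such partitions. Take direct sums over the series in broken clusters. The space $W=\bigoplus W_i$ has dimension $hw$, and both $W$ and $Y=(Y_i)$ depend only on the pattern. Write $J=\cI/\omega$. By \eqref{eq:gain} and Lemma~\ref{lem:subspaces}, the probability that some partition with this pattern scores at least as much as $\cC^\star$ is at most
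\begin{equation}\label{eq:pattern}
e^r\,v^{N-r}e^{-tJw},\qquad\text{where } v=r^{t/(1-t)}.
\end{equation}

\emph{Summing over patterns.} Let $n'\in[n,e^J]$, to be chosen below. For each $r$, take
\[
t=\min\Big\{\frac12,\ 1-\frac{\log r}{\log n'}\Big\},\qquad z=(n')^t,\qquad \vartheta=e^{-t(J-\log n')}.
\]
Then $e^{-tJ}=\vartheta/z$. If $r\ge\sqrt{n'}$, then $v=z=n'/r\ge m$. If $r<\sqrt{n'}$, then $v=r$ and $z=\sqrt{n'}$. In both cases
\[
\min\{m,r\}\le v\le z,\qquad mv\le z^2,\qquad rz^2/v=n' .
\]
Suppose that $\vartheta\le e^{-4}$. By Lemma~\ref{lem:count}, the sum of \eqref{eq:pattern} over all patterns with $r$ broken clusters is at most
\begin{equation}\label{eq:sum}
\Big(\frac{ek}r\Big)^r\Big(\frac ev\Big)^r\Big(\frac{mv^2}{z^2}\Big)^r=\Big(\frac{e^2n}{n'}\Big)^r .
\end{equation}
If only $\vartheta\le1$, the same bound holds with an extra factor $m^{(m-1)r}$.

Put $\Xi=J-\log n$. First suppose that $\Xi\ge\log(1/\delta)+14\sqrt{\log n}$. Since $n\ge4$, this gives $\Xi\ge\log(1/\delta)+16$. Take $n'=ne^{\Xi/2}$. Then $t\ge\min\{\frac12,\Xi/(4\log n)\}$, so $t\Xi/2\ge4$ and $\vartheta\le e^{-4}$. Summing \eqref{eq:sum} over $r\ge2$ gives at most $2e^{4-\Xi}\le\delta/2$.

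Otherwise, \eqref{eq:cond} gives $\Xi\ge\log(1/\delta)+3m\log m$. Take $n'=e^J$. The term of index $r$ is at most $(e^2m^{m-1}e^{-\Xi})^r\le(\delta/2)^r$, and the sum over $r\ge2$ is again at most $\delta/2$. \qed

\subsection{Auxiliary results for Theorem~\ref{thm:upper}}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:subspaces}]
Put $\varrho=t/(1-t)\in(0,1]$, and let $\xi=\Pi_WY$ have covariance $\Sigma$ on $W$. Fix $b\in(0,\beta]$, and set $a=b\kappa$ and $c=a(1-b)/(1-a)$. The indicator of the event is at most
\[
e^{-\varrho c\|\xi\|^2/2}\Big(\sum_lZ_l\Big)^{\varrho},\qquad
Z_l=\exp\Big(\frac b2\|\Pi_{V_l}Y\|^2-\frac{b-c}2\|\xi\|^2\Big).
\]
We change the measure by the first factor, whose mean is
\[
\det(I+\varrho c\Sigma)^{-1/2}\le(1+\varrho c(1+s))^{-D/2}.
\]
Under the new measure, $\xi$ has precision matrix $\Omega=\Sigma^{-1}+\varrho cI$, and $Y-\xi$ is still an independent standard Gaussian. Write $\tilde\E$ for the new expectation.

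Define $E=(1-b+c)I-\Omega$ on $W$ and $E=0$ on $W^\perp$. Since $\Sigma^{-1}\preceq(1-\beta)I$, we have $E\succeq0$. Fix $V=V_l$. We have $(I-b\Pi_V)^{-1}=I+\frac b{1-b}\Pi_V$ and $1-b+c=\frac{1-b}{1-a}$. Hence, as operators on $W$,
\[
I-E^{1/2}(I-b\Pi_V)^{-1}E^{1/2}\succeq I-\frac{1-a}{1-b}E=\frac{1-a}{1-b}\,\Omega\succ0 .
\]
It follows that $I-b\Pi_V-E\succ0$. Since $\det(I-b\Pi_V)\ge(1-b)^D$, its determinant is at least $(1-a)^D\det\Omega$. Gaussian integration gives
\[
\tilde\E Z_l=\Big(\frac{\det\Omega}{\det(I-b\Pi_V-E)}\Big)^{1/2}\le(1-a)^{-D/2}.
\]
By Jensen's inequality, the probability in the lemma is at most $M^\varrho e^{-DG/2}$, where
\[
G=\varrho\log(1-a)+\log\Big(1+\varrho\,\frac{a(1-b)(1+s)}{1-a}\Big).
\]
It remains to choose $b$ so that $G\ge(2t/\omega)\log(1+\phi)$.

\emph{First choice: $b=\beta/2$.} Then $a(1-b)(1+s)=a+\phi$. Since $(1-a)^{1-\varrho}\le1-(1-\varrho)a\le1$,
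\[
e^G=\frac{1-(1-\varrho)a+\varrho\phi}{(1-a)^{1-\varrho}}\ge1+\varrho\phi .
\]
This proves the last claim of the lemma. It also gives $G\ge t\log(1+\phi)$, which settles the case $\omega=2$.

Now let $\phi\ge6$. With $y=\varrho\phi$, the derivative of $\varrho\mapsto(1+1/\varrho)\log(1+\varrho\phi)$ has the sign of $y^2/\phi-[(1+y)\log(1+y)-y]$. The bracket is at least $y^2/(2+2y/3)\ge y^2/\phi$, so the function is nonincreasing on $(0,1]$. As $1+1/\varrho=1/t$, we get $G\ge2t\log(1+\phi)$.

\emph{Second choice: $b=(1-t)\beta$.} The remaining case is $\phi<6$ and $\mu^2<1/30$. Here $s\le1+4\phi/\kappa<26$. Define $s'\le s$ by $s'/(1+s')=\kappa\beta$. Then $1-a=(1+ts')/(1+s')$ and
\[
\varrho\,\frac{a(1-b)(1+s)}{1-a}=ts'\,\frac{1+ts}{1+ts'}\ge ts' .
\]
Therefore $G\ge\psi_{s'}(t)/(1-t)$. Moreover,
\[
\frac{s'^2}{4(1+s')}=\frac{\phi}{1+\mu^2(1+s)/\kappa}\ge\frac\phi{1+30\mu^2}=\frac\phi\omega .
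\]
By \eqref{eq:psi} and concavity, $G\ge2t\log(1+\phi/\omega)\ge(2t/\omega)\log(1+\phi)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Since $w\ge N\ge2$, each term is at most $(v/z)^2$ when $\vartheta\le1$. This gives the second bound.

For the first bound, consider the partitions whose largest part has size $m-j$, where $j\ge1$. They satisfy $w\ge j$ and $w\ge2j(m-j)/(m-1)$. Build such a partition by choosing the largest part and inserting the other elements one at a time. Each element joins one of at most $v$ existing parts, or opens a new part and multiplies $v^N$ by $v$. Hence the sum of $v^N$ over these partitions is at most
\begin{equation}\label{eq:insert}
v\binom mj(2v)^j .
\end{equation}

Suppose that $f:=2j/(m-1)\le1$. Then $w\ge2+(j-1)(2-f)$. From $v\le z^f(z^2/m)^{1-f}$ and Bernoulli's inequality we get $mvz^{f-2}\le m^f\le1+2j\le3j$. The contribution of $j$ is therefore at most
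\[
m(v/z)^2\,(2e\vartheta)^jj^{-j}\,(mvz^{f-2})^{j-1}\le m(v/z)^2(6e\vartheta)^j .
\]

Suppose instead that $j\ge m/2$, so that $\binom mj\le4^j$. Put $v_0=\min\{v,m\}$. Then $N\le v_0$ and $v^Nz^{-w}\le(v/z)^2v_0^{N-w}$. By \eqref{eq:insert} with $v_0$ in place of $v$, the contribution of $j$ is at most $m(v/z)^2(8\vartheta)^j$.

The claim follows because $\sum_{j\ge1}(6e\cdot e^{-4})^j<1$.
\end{proof}

\section{Proof of the converse}\label{app:lower}

\paragraph{Notation:}
We may assume $\tau>0$. In this appendix $s=T\tau^2$, $\beta=s/(1+s)$ and $h_0=\min\{h,\cI_0\}$. Since $\cI_0\ge hs^2/(2+s)^2$, we have $h\beta^2\le4h_0$.

\begin{lemma}\label{lem:tilt}
Let $Q=\N(0,\Sigma)$ and $Q'=\N(0,\Sigma')$, and let $1\le h'\le h$. Suppose that the eigenvalues of $\Sigma'^{-1}\Sigma$ other than $1$ are $1+s_l$ and $1/(1+s_l')$ for $l\in[2h']$, where $s_l/s\to1$ and $s_l'/s\to1$ uniformly in $l$. Then
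\[
Q(dQ'/dQ\ge1)\ge p:=\exp\big(-\cI_0-o(h_0)-O(1+\sqrt{h_0})\big).
\]
\end{lemma}

\begin{proof}
Let $L=\log(dQ'/dQ)$. Diagonalizing both covariances gives
\[
\Psi(t):=-\log\E_Qe^{tL}=\frac12\sum_l\big[\psi_{s_l}(t)+\psi_{s_l'}(1-t)\big].
\]
Let $t_*\in(0,1)$ maximize this concave function, and let $s_+$ be the largest of the $s_l$ and $s_l'$. Monotonicity in $s$ and concavity in $t$ give $\Psi(t_*)\le2h\psi_{s_+}(\frac12)=\cI_0+o(h_0)$.

Direct differentiation shows that $\psi_s'(\frac34)-\psi_s'(\frac14)\le-\beta^2/2$, and that $|s\,\partial_s\psi_s'(t)|\le16\beta^2$ for $t\in\{\frac14,\frac34\}$. Hence $\Psi'(\frac34)<0$ for large $n$, and so $t_*<\frac34$.

Let $Q_*$ have density proportional to $e^{t_*L}$ with respect to $Q$. Under $Q_*$ the variable $t_*L$ is centered. It has the form $\sum_lc_l(\zeta_l^2-1)$, with $4h'$ independent standard normals $\zeta_l$. An eigenvalue $\lambda_l$ gives
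\[
|c_l|=\frac{t_*|\lambda_l-1|}{2(1+t_*(\lambda_l-1))}=O(\beta).
\]
The fourth moment of such a sum is at most $15$ times its squared variance. By H\"older's inequality, it is therefore nonnegative with probability at least $1/60$. By Chebyshev's inequality, it lies in $[0,O(\beta\sqrt h)]$ with probability at least $1/120$. The claim follows from $Q(L\ge0)=e^{-\Psi(t_*)}\E_{Q_*}[e^{-t_*L};\,L\ge0]$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}:}
The centers are equal, so the $\theta_i$ are independent of $\cC^\star$. Reveal them to the estimator and subtract $X_i\theta_i$ from $y_i$. Given $\cC^\star$, the $y_i$ are then independent centered Gaussians with covariances $I+\tau^2X_{C(i)\setminus\{i\}}X_{C(i)\setminus\{i\}}^\T$.

Let $\varpi$ be the posterior law of the partition. The success probability of any estimator is at most
\[
\E\max_\cC\varpi(\cC)\le\Big(\E\sum_\cC\varpi(\cC)^2\Big)^{1/2}=\big(\E\,\varpi(\cC^\star)\big)^{1/2}.
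\]
It thus suffices to show, uniformly in $\cC^\star$, that the number of partitions whose likelihood is at least $1/e$ times that of $\cC^\star$ tends to infinity in probability. We obtain these partitions by exchanging two series.

\emph{Second moment.} Let $\cM$ contain $m'$ series from each cluster. Suppose that for $i,j\in\cM$ in different clusters we have events $E_{ij}$ of probability at least $p$, and that the families $(E_{ij})_j$ are independent across $i$. Thinning with independent coins, we may assume that each probability equals $p$. The number of pairs $\{i,j\}$ for which $E_{ij}\cap E_{ji}$ occurs has mean at least $|\cM|^2p^2/4$. Disjoint pairs are independent, and two pairs sharing one index both occur with probability at most $p^3$. The variance is therefore at most $|\cM|^2p^2+|\cM|^3p^3$. So this number tends to infinity in probability if $|\cM|p\to\infty$.

\emph{Cases (a) and (b).} Take $m'=1$. Let $E_{ij}$ be the event that $(y_l)_{l\in C(i)}$ is at least as likely after exchanging $i$ and $j$ as under $\cC^\star$. These families are independent across $i$. On $E_{ij}\cap E_{ji}$, the exchanged partition is at least as likely as $\cC^\star$.

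We check the hypothesis of Lemma~\ref{lem:tilt}. For $l\in C(i)$, the two covariances of $y_l$ have the form $\Sigma_0+sAA^\T$ and $\Sigma_0+sBB^\T$, with $\Sigma_0=I+\tau^2X_UX_U^\T$. For $l\ne i$, we take $U=C(i)\setminus\{i,l\}$, $A=X_i/\sqrt T$ and $B=X_j/\sqrt T$. For $l=i$, we take $U=\emptyset$, $A=X_{C(i)\setminus\{i\}}/\sqrt T$ and $B=X_{C(j)\setminus\{j\}}/\sqrt T$.

Put $[\tilde A,\tilde B]=\Sigma_0^{-1/2}[A,B]$. Since $I-P_U\preceq\Sigma_0^{-1}\preceq I$, the Gram matrix of $[\tilde A,\tilde B]$ has its spectrum in $[1-\eta,1+\eta]$. The Rayleigh quotient of $I+s\tilde A\tilde A^\T$ relative to $I+s\tilde B\tilde B^\T$ is at most $1+s(1+\eta)$ everywhere. It is at least $1+s(1-\eta)$ on $\operatorname{span}[\tilde A,\tilde B]\ominus\operatorname{span}\tilde B$. This gives $\operatorname{rank}A$ eigenvalues of the form $1+s(1+o(1))$. By symmetry, there are equally many eigenvalues whose reciprocals have this form. All others equal $1$, because the two covariances differ by a matrix of rank at most $2\operatorname{rank}A$.

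The ranks of $A$ sum to $2h$ over $l\in C(i)$, so Lemma~\ref{lem:tilt} gives $\P(E_{ij})\ge p$. In both cases $|\cM|p=kp\to\infty$.

\emph{Case (c).} By (b) and a passage to subsequences, we may assume $m\ge\log^3n$. The vectors $z_{il}=X_l^\T y_i/\sqrt T$, $l\ne i$, are independent and form a sufficient statistic. Their law is $\N(0,(1+s)I_d)$ within clusters and $\N(0,I_d)$ across clusters. Take $m'=\lceil m/\log^2n\rceil$.

Consider the likelihood ratio for exchanging $i,j\in\cM$. Let $E_{ij}$ be the event that its factor involving $\{z_{il},z_{li}:l\notin\cM\}$ is at least $1$. These families are independent across $i$. Lemma~\ref{lem:tilt} applies with $h'=(m-m')d$, and $|\cM|p\ge np/\log^2n\to\infty$.

Apart from the two factors defining $E_{ij}$ and $E_{ji}$, the likelihood ratio has one more factor $Z_{ij}$. It involves only pairs inside $\cM$, so it is independent of all the events. It satisfies
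\[
\E Z_{ij}=1,\qquad \E\sqrt{Z_{ij}}=\exp\Big(-2\cI_0\,\frac{m'-1}{m-1}\Big)\to1 .
\]
Hence $Z_{ij}\to1$ in probability, uniformly in $i,j$. By Markov's inequality, with probability tending to one, at least half of the pairs for which $E_{ij}\cap E_{ji}$ occurs have $Z_{ij}\ge1/e$. \qed

\section{Proof of the result for the linear program}\label{app:lp}

\paragraph{Notation:}
Let $\cF$ be the family of $m$-sets that are not true clusters. For $S\in\cF$, let $q_S\in\{2,\dots,m\}$ be the number of true clusters that meet $S$. Put $g(S)=\sum_{i\in S}g_i(S)$, with $g_i$ as in \eqref{eq:gain}. Implied constants may depend on $m$ and $\epsilon$.

\paragraph{Proof of Theorem~\ref{thm:lp}:}
Every feasible point satisfies $\sum_{S\ni i}x_S=1$ for each $i$. Its objective value minus that of $\cC^\star$ is therefore
\[
\Phi(x)=\sum_{S\in\cF}x_S\,g(S).
\]
We must show that, with probability tending to one, $\Phi(x)<0$ for every feasible point that is not zero on $\cF$.

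Under (b), stack the series of a set $S\in\cF$. The resulting space $W$ has dimension at least $q_Sh$. Lemma~\ref{lem:subspaces} with $t=\frac12$ gives $\P(g(S)\ge0)\le e^{-q_S\cI/2}$. There are $O(n^q)$ sets with $q_S=q$, so a union bound finishes this case.

Under (a), note that $d=o(\log n)$ forces $\phi\to\infty$. By passing to subsequences, we may assume either that $\phi\to\infty$, or that $\phi$ is bounded and the designs are nearly orthogonal.

\subsection{Strong interactions}

Suppose that $\phi\to\infty$. Let $i\in S$, $C=C(i)$ and $\xi_i=\sum_{j\in C\setminus\{i\}}X_j\gamma_{ij}$. Then
\begin{align*}
g_i(S)&=\|(P_{S\cup C}-P_C)\varepsilon_i\|^2-\|(P_{S\cup C}-P_S)(\xi_i+\varepsilon_i)\|^2\\
&\le2\|P_{S\cup C}\varepsilon_i\|^2-\tfrac12\|(I-P_S)\xi_i\|^2 .
\end{align*}
With probability tending to one, the first term is $O(d+\log n)$ for all $S$ and $i$. For the second term, $\|\Pi_{W_i}\Pi_{V_i}\|\le\mu$ gives
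\[
\|(I-P_S)\xi_i\|^2\ge\kappa\|\Pi_{W_i}\xi_i\|^2\ge\kappa s\sum_{j\in C\setminus S}\|\gamma_{ij}/\tau\|^2 .
\]

Split a true cluster into two nonempty parts. The sum of $\|\gamma_{ij}/\tau\|^2$ over the separated ordered pairs is chi-squared with at least $2h$ degrees of freedom. Put $v=e^{-1}(1+\phi)^{-1/(1+\epsilon/2)}$. The Chernoff bound gives $\P(\chi^2_{2h}\le2hv)\le(ev)^h=o(1/n)$. So, with probability tending to one, all these sums exceed $2hv$.

Take any patch other than $\{C\}$ at a true cluster $C$, and let $S(i)$ be its member containing $i$. Since $\kappa s\ge4\phi$ and $d+\log n\le h(1+\log(1+\phi))$,
\[
\sum_{i\in C}g_i(S(i))\le h\big[O(1+\log(1+\phi))-4\phi v\big]<0
\]
for large $n$. Averaging over $\pi_C$ and summing over $C$ gives $\Phi(x)<0$.

\subsection{Bounded interactions}

Suppose that $\phi$ is bounded and $\eta\to0$. Then $s$ is bounded and $\cI\asymp s^2d$. Fix an integer $b$ with $(1+1/b)(1+\epsilon/2)<1+\epsilon$, and put $K=(b+1)m^b$.

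\emph{Step 1: reduction to pairs.} Subtract $X_i\theta_i$ from $y_i$, which does not change $g_i$. We can then write $y_i=(I+sB_i)^{1/2}\zeta_i$, where the $\zeta_i$ are independent standard Gaussians and $\|B_i-P_{C(i)\setminus\{i\}}\|=o(1)$. Put $y_i^0=(I+sP_{C(i)\setminus\{i\}})^{1/2}\zeta_i$.

Consider polynomially many triples $(i,A,A')$, where $A$ and $A'$ are deterministic symmetric matrices of equal trace. Suppose that, uniformly, they have rank $O(d)$ and norm $O(1)$, and that $\|A-A'\|=o(1)$. We claim that, with probability tending to one,
\begin{equation}\label{eq:approx}
\beta\,\big|y_i^\T Ay_i-(y_i^0)^\T A'y_i^0\big|=o(\cI)\quad\text{for all these triples.}
\end{equation}
Indeed, the difference is $\zeta_i^\T D\zeta_i$ for a matrix $D$ of rank $O(d)$, norm $o(1)$ and trace $o(sd)$. The Hanson--Wright inequality~\cite{rv} states that $|\zeta_i^\T D\zeta_i-\operatorname{tr}D|=O(\|D\|_{\rm F}\sqrt v+\|D\|v)$ with probability at least $1-2e^{-v}$. Take $v$ to be a large multiple of $\log n$. The left side of \eqref{eq:approx} is then $o(s^2d+s\sqrt{d\log n}+\log n)=o(\cI)$.

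For $i\ne j$, let $\ell_{ij}=\frac\beta2\|P_{\{j\}}y_i\|^2-\frac d2\log(1+s)$. Apply \eqref{eq:approx} with $A'=P_S-P_{C(i)}$, once with $A=A'$ and once with $A=\sum_{j\in S}P_{\{j\}}-\sum_{j\in C(i)}P_{\{j\}}$. This gives, uniformly,
\begin{equation}\label{eq:pairs}
\frac\beta2g_i(S)=\sum_{j\in S\setminus C(i)}\ell_{ij}-\sum_{j\in C(i)\setminus S}\ell_{ij}+o(\cI).
\end{equation}

\emph{Step 2: a bound on small sets of clusters.} Let $H_{ij}$ be the smallest nonnegative number such that, for all $t\in\{\frac12,\frac13,\dots,\frac1m\}$,
\begin{equation}\label{eq:H}
H_{ij}\ge\frac{t(1-t)\cI}{m-1}+\begin{cases}-t\,\ell_{ij}&\text{if }C(i)=C(j),\\(1-t)\ell_{ij}&\text{otherwise.}\end{cases}
\end{equation}
We claim that, with probability tending to one, every family $\cR$ of at most $K$ true clusters satisfies
\begin{equation}\label{eq:budget}
\sum_{i\ne j\in\bigcup\cR}H_{ij}\le|\cR|\,L,\qquad L=(1+\epsilon/2)\log n+o(\cI).
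\end{equation}
Fix $\cR$ and $i\in\bigcup\cR$. Apply Gram--Schmidt to the blocks $X_j$ with $j\in\bigcup\cR\setminus\{i\}$, starting with those in $C(i)$. Their joint Gram matrix is $T(I+o(1))$, because $K$ is fixed. We obtain mutually orthogonal projections $\tilde P_j$ of rank $d$ with $\|\tilde P_j-P_{\{j\}}\|=o(1)$.

Define $\tilde\ell_{ij}$ and $\tilde H_{ij}$ with $\|\tilde P_jy_i^0\|^2$ in place of $\|P_{\{j\}}y_i\|^2$. By \eqref{eq:approx}, $|H_{ij}-\tilde H_{ij}|=o(\cI)$ uniformly. For fixed $\cR$, the variables $\|\tilde P_jy_i^0\|^2$ are independent over $(i,j)$. Their law is $(1+s)\chi_d^2$ within clusters and $\chi_d^2$ across clusters. Both $\E e^{-t\tilde\ell_{ij}}$ in the first case and $\E e^{(1-t)\tilde\ell_{ij}}$ in the second equal $e^{-d\psi_s(t)/2}$. By \eqref{eq:psi}, this is at most $e^{-t(1-t)\cI/(m-1)}$, so $\E e^{\tilde H_{ij}}\le m$. Markov's inequality and a union bound now give \eqref{eq:budget}, because $\sum_{r\le K}n^rm^{(rm)^2}n^{-r(1+\epsilon/2)}\to0$.

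From here on, we fix data satisfying \eqref{eq:pairs} and \eqref{eq:budget}.

\emph{Step 3: bounding the objective.} Take a feasible point with $Z:=\sum_{S\in\cF}q_Sx_S>0$. For a true cluster $C$, let $H_C$ be the sum of $H_{ij}$ over the ordered pairs in $C$. For $S\in\cF$, let $H_S$ be the sum over the ordered pairs in $S$ that lie in different clusters.

There are at least $q_S(m-1)$ pairs of the latter kind. By \eqref{eq:H} with $t=1/q_S$, their values $\ell_{ij}$ sum to at most $\frac{q_S}{q_S-1}H_S-\cI$. Likewise, a patch at $C$ with $N\ge2$ members separates at least $N(m-1)$ ordered pairs of $C$. By \eqref{eq:H} with $t=1/N$, their values $-\ell_{ij}$ sum to at most $NH_C-(N-1)\cI$. Feasibility gives
\[
\E_{\pi_C}[N;\,N\ge2]=\sum_{S\in\cF:\,S\cap C\ne\emptyset}x_S,\qquad
\sum_C\pi_C(N\ge2)=\sum_C(1-x_C)=\sum_{S\in\cF}x_S .
\]
Inserting these facts in \eqref{eq:pairs}, we obtain
\begin{equation}\label{eq:objective}
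\frac{\beta\,\Phi(x)}{2Z}\le\Lambda-\cI+o(\cI),\qquad
\Lambda=\sum_{(C,S)}\frac{x_S}Z\Big(H_C+\frac{H_S}{q_S-1}\Big).
\end{equation}
The sum runs over true clusters $C$ and sets $S\in\cF$ that meet $C$. The weights $x_S/Z$ form a probability distribution on these pairs.

\emph{Step 4: a random tree.} We bound $\Lambda$ by growing a tree with generations $0,\dots,b$. Its nodes carry labels $(C,S)$ and masses. The root has mass $1$, and its label is drawn from the distribution above. A node with label $(C,S)$ has one child for each true cluster $C'\ne C$ that meets $S$, and each child has $1/(q_S-1)$ times the mass of the node. To label this child, draw a patch from $\pi_{C'}$ conditioned on containing $S$, choose another member $S'$ of the patch uniformly, and use the label $(C',S')$. Note that $S'\in\cF$ and $S'\cap S=\emptyset$.

For fixed $C'$, the product of $x_S$ and the probability of passing from $S$ to $S'$ is
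\[
\E_{\pi_{C'}}\big[(N-1)^{-1};\ \text{the patch contains }S\text{ and }S'\big].
\]
This is symmetric in $S$ and $S'$. By induction, the expected mass with label $(C,S)$ is $x_S/Z$ in every generation. Therefore
\begin{equation}\label{eq:tree}
b\Lambda=\E\sum_{\text{nodes in generations }<b}\text{mass}\cdot\Big(H_C+\frac{H_S}{q_S-1}\Big).
\end{equation}

Fix a realization of the tree. Let $M_C$ be the total mass of the nodes, in all $b+1$ generations, whose cluster label is $C$. Then $\sum_CM_C=b+1$, and at most $K$ of the $M_C$ are positive.

We claim that the coefficient of $H_{ij}$ in the sum in \eqref{eq:tree} is at most $M_{C(i)}$. This is clear if $C(i)=C(j)$. Otherwise, every contributing node has $i\in S$. Assign such a node to itself if its cluster label is $C(i)$, and to its child with cluster label $C(i)$ if not. The mass of the assigned node is at least the contribution. No node is assigned twice, because the sets labeling a parent and its child are disjoint and cannot both contain $i$. This proves the claim, and the same argument applies to $j$.

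Apply \eqref{eq:budget} to the level sets $\{C:M_C>v\}$ and integrate over $v>0$. The sum in \eqref{eq:tree} is then at most
\[
\sum_{i\ne j}\min\{M_{C(i)},M_{C(j)}\}\,H_{ij}\le L\sum_CM_C=(b+1)L .
\]
Hence $\Lambda\le(1+1/b)L$. By the choice of $b$, the right side of \eqref{eq:objective} is negative for large $n$. \qed

\section{Other deferred proofs}\label{app:other}

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
Under isotropy, $\hat\theta_i=\theta_i+X_i^\T\varepsilon_i/T$. These vectors are independent with laws $\N(\bar\theta_{C(i)},\lambda I_d)$. So $Z=\|\hat\theta_i-\hat\theta_j\|^2/(2\lambda)$ is chi-squared with $d$ degrees of freedom and noncentrality $B=\|\bar\theta_{C(i)}-\bar\theta_{C(j)}\|^2/(2\lambda)$. By \cite[Lemma 8.1]{birge}, each of the events
\[
Z\ge d+B+2\sqrt{(d+2B)u}+2u,\qquad Z\le d+B-2\sqrt{(d+2B)u}
\]
has probability at most $e^{-u}$.

Within a cluster we have $B=0$, and the first level equals $R_\delta/(2\lambda)$. Across clusters, \eqref{eq:sep} gives $B\ge8\sqrt{du}+12u$. The second level is then at least $d+B/2-2\sqrt{du}-4u\ge R_\delta/(2\lambda)$. A union bound over the $\binom n2$ pairs completes the proof.
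\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:upper} and Lemma~\ref{lem:screen}, $\hat\cC=\cC^\star$ with probability at least $1-\delta$ in each case. For a true cluster $C$, the error of least squares on $X_C$ is the vector $\big((X_C^\T X_C)^{-1}X_C^\T\varepsilon_i\big)_{i\in C}$. It is a centered Gaussian in $\R^{m^2d}$ with covariance at most $\sigma^2I/(\alpha T)$. By Gaussian concentration, its norm exceeds
\[
\frac{\sigma}{\sqrt{\alpha T}}\Big(m\sqrt d+\sqrt{2\log(k/\delta')}\Big)
\]
with probability at most $\delta'/k$. A union bound over the $k$ clusters gives the result.
\end{proof}

\end{document}
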